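# The index of invariance and the shape of the solution path of a parameterized least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be Hermitian and invertible, and let $x_{b,\omega}$ minimize $\|(A+\omega I)^{-1/2}(b-Ax)\|_2$ over a subspace $\mathcal S$. Cambier and Sarkar showed that the path $\omega\mapsto x_{b,\omega}$ has affine dimension at most $q=\dim(\mathcal S+A\mathcal S)-\dim\mathcal S$. We determine which shapes the path can take. For positive definite $A$ and $b\in\mathcal S+A\mathcal S$, the path over $[0,\infty]$ is a graph over its chord and obeys an energy inequality, in a Hilbert norm that depends only on $A$ and $\mathcal S$. Block Krylov examples show that, up to closure, there is no other restriction. In that norm the path is at most $\sqrt q$ times as long as its chord, and $\sqrt q$ is optimal. The case $q=1$ contains the convexity theorem of Hallman and Gu. For unrestricted $b$, only the dimension bound survives: with suitable $\mathcal S$ and $b$, every positive definite matrix with enough distinct eigenvalues has a path that approximates a given $C^1$ curve. We also classify the pairs $(A,\mathcal S)$ whose path is injective for almost every $b$, which refutes an assertion proposed by Cambier and Sarkar, and we prove their conjecture on admissible dimensions.

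## 1. Introduction

Hallman and Gu [5] found a family of Krylov iterates that moves along a straight segment. In terms of a real positive definite matrix $A$ and the Krylov subspace $\mathcal S=\mathcal K_k(A,b)$, their result says that
$$x_{b,\omega}:=\operatorname*{arg\,min}_{x\in\mathcal S}\|(A+\omega I)^{-1/2}(b-Ax)\|_2 \tag{1.1}$$
is, for every $\omega\ge0$, a convex combination of the CG iterate $x_{b,0}$ and the MINRES iterate $x_{b,\infty}$.

Cambier and Sarkar [2] explained why this family is one-dimensional. Let $A$ be Hermitian and invertible over $\mathbb F=\mathbb R$ or $\mathbb C$, and let $\mathcal S$ be any subspace. They proved that all differences $x_{b,\omega}-x_{b,\mu}$ lie in one subspace $\mathcal Y$, whose dimension is the *index of invariance*
$$q=\mathbf{Ind}_A(\mathcal S):=\dim(\mathcal S+A\mathcal S)-\dim\mathcal S .$$
Their convexity theorem is still confined to the real Krylov case. For general subspaces they proposed, on numerical evidence, that the path is injective for almost every $b$.

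We ask how much of the geometry of the segment survives at index $q$. Our examples resemble those of Greenbaum, Pták and Strakoš [4], and their block versions by Kubínová and Soodhalter [7], which prescribe convergence behavior from one iteration to the next. Here the subspace stays fixed and the norm varies.

### 1.1. Contributions

(i) For positive definite $A$ and $b\in\mathcal S+A\mathcal S$, we determine the closure of the set of normalized paths (Section 3). This covers the path from block CG to block MINRES.

(ii) In that setting we obtain sharp bounds, in the norm (1.2) below, on the length of the path and its distance from the chord (Section 4.1). We also show that at index two an intermediate iterate can be worse than both endpoints, in residual or in energy error, by a factor of order $\sqrt{\kappa(A)}$ (Section 4.2).

(iii) When $b$ is unrestricted, we show that every $C^1$ curve is approximately a path (Section 4.3). In particular, a real path of index three, closed by its chord, can have any tame knot type.

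(iv) For all invertible Hermitian $A$, we decide exactly when the path is injective for almost every $b$ (Section 5.1). We also compute the largest dimension of a path and prove the conjecture of [2] on admissible tuples (Section 5.2).

### 1.2. The main results

Let $A$ be positive definite. The map $f\mapsto x_{f,\infty}-x_{f,0}$ is onto $\mathcal Y$ (Corollary 2.2), so
$$|y|:=\min\{\|f\|_2 \mid x_{f,\infty}-x_{f,0}=y\} \tag{1.2}$$
defines a Hilbert norm on $\mathcal Y$ that depends only on $A$ and $\mathcal S$.

Let $\mathcal B_{q-1}$ be the set of absolutely continuous functions $h:[0,1]\to\mathbb F^{q-1}$ such that
$$h(0)=h(1)=0,\qquad \int_0^1|u^*h'(s)|^2\,ds\le\|u\|_2^2\quad\text{for all }u\in\mathbb F^{q-1}. \tag{1.3}$$

**Theorem 1.1.** *Let $q\ge1$.*

*(i) Suppose that $A$ is positive definite, $\mathbf{Ind}_A(\mathcal S)=q$, and $b\in(\mathcal S+A\mathcal S)\setminus A\mathcal S$. Then $x_{b,0}\ne x_{b,\infty}$. In suitable orthonormal coordinates on $(\mathcal Y,|\cdot|)$,*
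$$\frac{x_{b,\omega}-x_{b,0}}{|x_{b,\infty}-x_{b,0}|}=\bigl(s(\omega),\,h(s(\omega))\bigr),\qquad 0\le\omega\le\infty,$$
*where $s:[0,\infty]\to[0,1]$ is an increasing homeomorphism and $h\in\mathcal B_{q-1}$. We call $h$ a profile of the path.*

*(ii) Fix $k\ge1$. Every element of $\mathcal B_{q-1}$ is a uniform limit of profiles of problems as in (i), in which $\mathcal S=\mathcal K_k(A,V)$ is a block Krylov subspace with $q$ starting vectors and $b\in\operatorname{Im}(V)$. The order and the condition number of $A$ are allowed to grow.*

If $b\in A\mathcal S$, the path is a single point. If $q=1$, part (i) says that the path runs monotonically along its chord, which contains the convexity results of [2, 5]. The next theorem shows what happens when the hypothesis on $b$ is dropped.

**Theorem 1.2.** *Let $\Gamma:[0,1]\to\mathbb F^q$ be a $C^1$ curve and let $\eta>0$. There is an $N=N(\Gamma,\eta)$ with the following property. For every positive definite $A$ with at least $N+q$ distinct eigenvalues, there exist a subspace $\mathcal S$ with $\dim\mathcal S=\mathbf{Ind}_A(\mathcal S)=q$, a vector $b$, an affine $2$-norm isometry $\iota:\mathbb F^q\to\mathcal S$, and an increasing homeomorphism $\varphi:[0,\infty]\to[0,1]$ such that*
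$$\|x_{b,\varphi^{-1}(\cdot)}-\iota\circ\Gamma\|_{C^1[0,1]}<\eta .$$

The number $N$ does not depend on where the eigenvalues of $A$ lie.

### 1.3. Outline of the paper

Section 2 gives a formula for the path and a way to build examples. Theorem 1.1 is proved in Section 3. Section 4 derives the sharp bounds and proves Theorem 1.2, using an approximation lemma from Appendix A. Section 5 treats injectivity and dimension, and Section 6 lists what remains open.

## 2. Preliminaries

### 2.1. Definitions and notation

Throughout, $A\in\mathbb F^{n\times n}$ is Hermitian and invertible, $p=\dim\mathcal S$, and $q=\mathbf{Ind}_A(\mathcal S)\ge1$. The parameter satisfies $\omega>\omega_{\min}:=-\lambda_{\min}(A)$, and $x_{b,\infty}$ is the minimizer of $\|b-Ax\|_2$ over $\mathcal S$. As in [2], $\mathcal X_b$ is the affine hull of $\{x_{b,\omega}\mid\omega>\omega_{\min}\}$.

We write $\mathcal K_k(A,V)=\operatorname{Im}[V,AV,\dots,A^{k-1}V]$, and $\kappa(A)$ for the spectral condition number. For positive definite $A$, the *chord* is the segment from $x_{b,0}$ to $x_{b,\infty}$. Smoothness on $[0,\infty]$ refers to the coordinate $\omega/(1+\omega)\in[0,1]$.

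The analysis in [2] partitions $A$ along $\mathcal S$. We partition it along $\mathcal U:=A\mathcal S$ instead:
$$A=\begin{bmatrix}T&K\\K^*&M\end{bmatrix}\quad\text{on }\mathcal U\oplus\mathcal U^\perp. \tag{2.1}$$
The orthogonal projection of $b$ on $\mathcal U^\perp$ is $r:=b-Ax_{b,\infty}$.

### 2.2. Characterizing the solution

The identity below is a special case of the classical formula for the difference between generalized and ordinary least squares estimators; see Albert [1].

**Lemma 2.1.** *We have $\operatorname{rank}K=q$, and for $\omega>\omega_{\min}$,*
$$b-Ax_{b,\omega}=K(M+\omega I)^{-1}r+r,\qquad x_{b,\infty}-x_{b,\omega}=A^{-1}K(M+\omega I)^{-1}r. \tag{2.2}$$

*Proof.* The rank of $K^*$ is $\dim(\mathcal U+A\mathcal U)-\dim\mathcal U$. This equals $q$ because $\mathcal U+A\mathcal U=A(\mathcal S+A\mathcal S)$.

The matrix $M+\omega I$ is positive definite, being a compression of $A+\omega I$. Put $y=(M+\omega I)^{-1}r\in\mathcal U^\perp$, so that $(A+\omega I)y=Ky+r$. Since $b-Ky-r\in\mathcal U$, some $x\in\mathcal S$ has residual $Ky+r$. For this $x$, the vector $(A+\omega I)^{-1}(b-Ax)=y$ is orthogonal to $A\mathcal S$. These are the normal equations of (1.1). ∎

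**Corollary 2.2.** *We have $\mathcal Y=A^{-1}\operatorname{Im}(K)$. For all distinct $\omega,\mu\in(\omega_{\min},\infty]$, the map $b\mapsto x_{b,\omega}-x_{b,\mu}$ is onto $\mathcal Y$.*

*Proof.* For finite parameters, (2.2) gives
$$x_{b,\omega}-x_{b,\mu}=(\omega-\mu)A^{-1}K(M+\omega I)^{-1}(M+\mu I)^{-1}r .$$
As $r$ runs over $\mathcal U^\perp$, this fills $A^{-1}\operatorname{Im}(K)$, and so does (2.2) when one parameter is infinite. That space has dimension $q$, so it is the space $\mathcal Y$ of [2]. ∎

Surjectivity was proved in [2] under additional hypotheses and left open in general.

Let $\theta_1,\dots,\theta_N$ be those distinct eigenvalues of $M$ whose spectral projectors $\Pi_j$ satisfy $K\Pi_j\ne0$. Set $\mathcal Y_j=\operatorname{Im}(A^{-1}K\Pi_j)$, so that $\mathcal Y=\sum_j\mathcal Y_j$. Then
$$x_{b,\infty}-x_{b,\omega}=\sum_{j=1}^N\frac{c_j}{\theta_j+\omega},\qquad c_j=A^{-1}K\Pi_jr, \tag{2.3}$$
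and $b\mapsto(c_1,\dots,c_N)$ is a linear map onto $\mathcal Y_1\times\dots\times\mathcal Y_N$.

### 2.3. Prescribing the blocks

**Lemma 2.3.** *Let $M\in\mathbb F^{m\times m}$ be Hermitian and invertible, let $K_0\in\mathbb F^{q\times m}$ have rank $q$, and let $p\ge q$. For every small $\varepsilon>0$ there is a pair $(A,\mathcal S)$, with $n=p+m$ and $\dim\mathcal S=p$, whose blocks in (2.1) are $M$ and $K=\varepsilon\begin{bmatrix}0\\K_0\end{bmatrix}$. As $\varepsilon\to0$, the spectrum of $A$ tends to that of $M$.*

*If $p=kq$, one can take $\mathcal S=\mathcal K_k(A,V)$, where $V$ has $q$ columns. In that case $\mathcal S+A\mathcal S=\operatorname{Im}(V)+A\mathcal S$.*

*Proof.* Choose an eigenvalue $\theta$ of $M$ and a Hermitian $p\times p$ matrix $J$. Define $A$ by (2.1) with $T=\theta I+\varepsilon J$, and put $\mathcal S=A^{-1}(\mathbb F^p\times\{0\})$. The first claims follow because $A\to\operatorname{diag}(\theta I,M)$.

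If $p=kq$, let $J$ be block tridiagonal, with zero diagonal blocks and with $I_q$ on the two neighboring block diagonals. Let $E$ consist of the first $q$ columns of $I_n$. For $i<k$, the matrix $A^iE$ is supported on the first $i+1$ blocks, and the last of these is $\varepsilon^iI_q$. Thus $\mathcal K_k(A,E)=\mathbb F^p\times\{0\}$, and $V=A^{-1}E$ has the required properties. ∎

## 3. Proof of the main result

In this section $A$ is positive definite, and hence so is $M$. Put $G=KM^{-1}$, and let $Z$ have $q$ orthonormal columns that span $\operatorname{Im}(G^*)\subseteq\mathcal U^\perp$. Define
$$\Theta(\omega)=\omega\,Z^*(M+\omega I)^{-1}Z .$$
Then
$$\Theta(0)=0,\qquad\Theta(\infty)=I,\qquad\Theta'(\omega)=Z^*M(M+\omega I)^{-2}Z\succ0. \tag{3.1}$$

**Lemma 3.1.** *The map $a\mapsto A^{-1}GZa$ is an isometry from $\mathbb F^q$ onto $(\mathcal Y,|\cdot|)$. Moreover, $b\in\mathcal S+A\mathcal S$ if and only if $r=Ze$ for some $e\in\mathbb F^q$. In that case the coordinate vector of $x_{b,\omega}-x_{b,0}$ is $\Theta(\omega)e$.*

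*Proof.* By (2.2), $x_{f,\infty}-x_{f,0}$ is $A^{-1}G$ applied to the $\mathcal U^\perp$ component of $f$. The minimum in (1.2) is therefore attained at the unique preimage of $y$ in $\operatorname{Im}(G^*)$. This proves the first claim.

A vector $(x_1,x_2)\in\mathcal U\oplus\mathcal U^\perp$ lies in $\mathcal S=A^{-1}\mathcal U$ exactly when $K^*x_1+Mx_2=0$. Hence
$$\mathcal S=\{(x_1,-G^*x_1)\mid x_1\in\mathcal U\},\qquad \mathcal S+A\mathcal S=\mathcal U\oplus\operatorname{Im}(Z), \tag{3.2}$$
which proves the second claim. Finally, (2.2) and $G=GZZ^*$ give
$$x_{b,\omega}-x_{b,0}=\omega A^{-1}G(M+\omega I)^{-1}Ze=A^{-1}GZ\,\Theta(\omega)e. \qquad ∎$$

*Proof of Theorem 1.1.* (i) Since $b\notin A\mathcal S$, we have $e\ne0$. Scale $b$ so that $\|e\|_2=1$, and choose $Z$ so that $e$ is the first coordinate vector. The normalized path is then $\gamma(\omega)=\Theta(\omega)e$.

Its first coordinate $s(\omega)=e^*\Theta(\omega)e$ is real. By (3.1), it has positive derivative and runs from $0$ to $1$. The other coordinates therefore define a function $h(s)$ that is continuous on $[0,1]$, smooth on $(0,1)$, and zero at both ends.

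Identify $\mathbb F^{q-1}$ with $e^\perp$, and let $u\perp e$. The Cauchy–Schwarz inequality for the positive form $\Theta'(\omega)$ gives
$$\int_0^1|u^*h'(s)|^2\,ds=\int_0^\infty\frac{|u^*\Theta'(\omega)e|^2}{e^*\Theta'(\omega)e}\,d\omega\le\int_0^\infty u^*\Theta'(\omega)u\,d\omega=\|u\|_2^2 .$$
In particular $h'\in L^2$, so $h$ is absolutely continuous and belongs to $\mathcal B_{q-1}$.

(ii) Let $h\in\mathcal B_{q-1}$, and let $h_N$ be its piecewise linear interpolant at the points $j/N$. Since $h_N\to h$ uniformly, it suffices to approximate each $h_N$. The edges of its graph are
$$\Delta_j=\begin{bmatrix}1/N\\ \delta_j\end{bmatrix},\qquad \delta_j=h\Bigl(\frac jN\Bigr)-h\Bigl(\frac{j-1}N\Bigr),\qquad 1\le j\le N .$$
Put $z_j=\sqrt N\,\Delta_j$. Because $\sum_j\delta_j=0$,
$$\sum_{j=1}^Nz_jz_j^*=\begin{bmatrix}1&0\\0&N\sum_j\delta_j\delta_j^*\end{bmatrix}\preceq I .$$
The inequality follows from (1.3), since $N|u^*\delta_j|^2\le\int_{(j-1)/N}^{j/N}|u^*h'|^2$.

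Let $e$ be the first coordinate vector and let $m=N+q-1$. The difference $I-\sum_{j\le N}z_jz_j^*$ is positive semidefinite and annihilates $e$. We can therefore choose $z_{N+1},\dots,z_m\perp e$ such that $\sum_{j\le m}z_jz_j^*=I$. The matrix $Z$ with rows $z_j^*$ then has orthonormal columns.

For $\rho>1$, apply Lemma 2.3 with
$$M=\operatorname{diag}(\rho,\rho^2,\dots,\rho^m),\qquad K_0=Z^*M,\qquad p=kq .$$
For small $\varepsilon$, the matrix $A$ is positive definite and $\operatorname{Im}(G^*)=\operatorname{Im}(Z)$. By (3.2) and the last statement of Lemma 2.3, some $b\in\operatorname{Im}(V)$ has $r=Ze$. Now $z_jz_j^*e$ equals $\Delta_j$ for $j\le N$ and vanishes for $j>N$. So the normalized path is
$$\gamma(\omega)=\sum_{j=1}^Nw_j\Delta_j,\qquad w_j=\frac{\omega}{\rho^j+\omega}.$$

Given $0<\omega<\infty$, let $i\in\{1,\dots,N\}$ be closest to $\log_\rho\omega$. Then $1-w_j\le\rho^{-1/2}$ for $j<i$, and $w_j\le\rho^{-1/2}$ for $j>i$. Hence $\gamma(\omega)$ is within $\rho^{-1/2}\sum_j\|\Delta_j\|_2$ of the point $\Delta_1+\dots+\Delta_{i-1}+w_i\Delta_i$, which lies on the graph of $h_N$. Since $h_N$ is Lipschitz, the profile converges uniformly to $h_N$ as $\rho\to\infty$. ∎

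**Remark 3.2.** For $\mathbb F=\mathbb R$ and $q=2$, the set $\mathcal B_1$ is the limit set in Finkelstein's law of the iterated logarithm for empirical distributions [3].

**Remark 3.3.** Positivity is needed for injectivity, even when $\mathcal S=\mathcal K_1(A,b)$. Apply Lemma 2.3 with $M=\operatorname{diag}(-1,1)$, $K_0=[1\ \ 2]$ and $p=1$, and let $b$ span $\mathcal S$. The description of $\mathcal S$ in (3.2) only requires $M$ to be invertible, so $r$ is a nonzero multiple of $(1,-2)$. By (2.2), $x_{b,\infty}-x_{b,\omega}$ is a fixed nonzero vector times $\frac1{\omega-1}-\frac4{\omega+1}$. This function has a strict minimum at $\omega=3$, and $\omega_{\min}$ is close to $1$.

## 4. Tightness of bounds

### 4.1. Distance from the chord and length

Let $\mathcal L$ be the length of the path over $[0,\infty]$ divided by the length of its chord, both measured in the norm (1.2).

**Corollary 4.1.** *Under the hypotheses of Theorem 1.1(i):*

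*(i) $\|h(s)\|_2^2\le s(1-s)$, so the path stays in the ball that has the chord as a diameter.*

*(ii) $\mathcal L\le\sqrt q$.*

*(iii) $\mathcal L\le1+\sqrt{(\log\kappa(A))/6}$.*

*These bounds are sharp for block Krylov problems of any fixed depth $k$, in the following sense. Every point $(s,a)\in[0,1]\times\mathbb F^{q-1}$ with $\|a\|_2^2\le s(1-s)$ is a limit of points on normalized paths. For fixed $q$, the supremum of $\mathcal L$ is $\sqrt q$. The supremum over all $q$ and all $A$ with $\kappa(A)\le\kappa$ is $(1+o(1))\sqrt{(\log\kappa)/6}$ as $\kappa\to\infty$.*

*Proof.* (i) We have $u^*h(s)=\int_0^1(\mathbf 1_{[0,s]}(t)-s)\,u^*h'(t)\,dt$. The bound follows from Cauchy–Schwarz and (1.3).

For sharpness, let $0<s<1$. The tent function with value $a$ at $s$ satisfies $\int_0^1|u^*h'|^2=|u^*a|^2/(s(1-s))$. It therefore lies in $\mathcal B_{q-1}$, and Theorem 1.1(ii) applies.

(ii) Summing (1.3) over an orthonormal basis gives $\int_0^1\|h'\|_2^2\le q-1$. Hence
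$$\mathcal L=\int_0^1\bigl(1+\|h'\|_2^2\bigr)^{1/2}ds\le\sqrt q .$$
For sharpness, let the coordinates of $h'$ be the first $q-1$ Rademacher functions. They are orthonormal, have mean zero, and take the values $\pm1$. So $h\in\mathcal B_{q-1}$, and its graph has length $\sqrt q$. Now use Theorem 1.1(ii) and the lower semicontinuity of length under uniform convergence.

(iii) Scale so that $\|r\|_2=1$ and the spectrum of $A$, hence that of $M$, lies in $[1,\kappa]$ with $\kappa=\kappa(A)$. By (3.1),
$$\|\gamma'(\omega)\|_2\le v(\omega):=\|M(M+\omega I)^{-2}r\|_2 .$$
We have $v(\omega)\le(1+\omega)^{-2}$ on $[0,1]$ and $v(\omega)\le\kappa(\kappa+\omega)^{-2}$ on $[\kappa,\infty)$. Each of these ranges contributes at most $1/2$ to the length. Since $\int_0^\infty\omega\theta^2(\theta+\omega)^{-4}d\omega=1/6$ for every $\theta>0$,
$$\int_1^\kappa v\,d\omega\le\Bigl(\int_1^\kappa\frac{d\omega}\omega\Bigr)^{1/2}\Bigl(\int_0^\infty\omega v^2\,d\omega\Bigr)^{1/2}=\sqrt{\frac{\log\kappa}6}.$$

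For sharpness, put $\ell=\log\kappa>4$. Apply Lemma 2.3 with $m=q$, $M=\operatorname{diag}(\exp(j\ell/q))_{j=1}^q$ and $K_0=M$. For small $\varepsilon$ we have $\kappa(A)\le\kappa$, and we may take $Z=I$ and $r=q^{-1/2}(1,\dots,1)$. With $t=\log\omega$ and $\psi(t)=\exp(t)/(1+\exp t)^2$,
$$\mathcal L=\int_{\mathbb R}\Bigl(\frac1q\sum_{j=1}^q\psi(t-j\ell/q)^2\Bigr)^{1/2}dt .$$
The inner sum is a Riemann sum. Restricting to $\sqrt\ell\le t\le\ell-\sqrt\ell$ and using Fatou's lemma, we get
$$\liminf_{q\to\infty}\mathcal L\ge(\ell-2\sqrt\ell)\Bigl(\frac1\ell\int_{-\sqrt\ell}^{\sqrt\ell}\psi^2\Bigr)^{1/2}=(1-o(1))\sqrt{\ell/6},$$
because $\int_{\mathbb R}\psi^2=1/6$. ∎

### 4.2. Residual and error norms

Let $A$ be positive definite and put $r_\omega=b-Ax_{b,\omega}$. The energy error of $x_{b,\omega}$ is $\|r_\omega\|_{A^{-1}}:=\|A^{-1/2}r_\omega\|_2$. For $b\notin A\mathcal S$ and $\omega\ge0$, we compare $x_{b,\omega}$ with the worse of the two endpoints:
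$$\mathcal R(\omega)=\frac{\|r_\omega\|_2}{\max(\|r_0\|_2,\|r_\infty\|_2)},\qquad \mathcal E(\omega)=\frac{\|r_\omega\|_{A^{-1}}}{\max(\|r_0\|_{A^{-1}},\|r_\infty\|_{A^{-1}})}.$$
If $q=1$ and $b\in\mathcal S$, convexity makes both ratios at most $1$. At index two this fails as badly as it can, up to a constant.

**Proposition 4.2.** *We always have $\mathcal R(\omega)\mathcal E(\omega)\le\sqrt{\kappa(A)}$. For all $\alpha,\beta\ge1$ there is a real positive definite $4\times4$ example, with $\dim\mathcal S=\mathbf{Ind}_A(\mathcal S)=2$ and $b\in\mathcal S$, such that*
$$\mathcal R(2)\ge\alpha/9,\qquad\mathcal E(2)\ge\beta/9,\qquad\kappa(A)\le72\,\alpha^2\beta^2 .$$

*Proof.* Let $\kappa_\omega=\kappa(A+\omega I)$. The residual $r_\omega$ is minimal in the $(A+\omega I)^{-1}$-norm. Comparing this norm with the other two gives $\mathcal R(\omega)\le\sqrt{\kappa_\omega}$ and $\mathcal E(\omega)\le\sqrt{\kappa(A)/\kappa_\omega}$.

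For the example, take
$$G=\frac1{\sqrt2}\begin{bmatrix}1&1\\-\alpha&\alpha\end{bmatrix},\qquad L=\begin{bmatrix}I&G\\0&I\end{bmatrix},\qquad D=\operatorname{diag}(1,\alpha^2/\beta^2,1,4),\qquad A=LDL^*,$$
and $\mathcal S=A^{-1}(\mathbb R^2\times\{0\})$. Then $M=\operatorname{diag}(1,4)$, and $K=GM$ has rank $2$. Let $r=(1,1)/\sqrt2$. By (3.2), $b=(-1,0,r)$ lies in $\mathcal S$. Formula (2.2) gives
$$r_0=(1,0,r),\qquad r_2=(1/2,\ \alpha/6,\ r),\qquad r_\infty=(0,0,r).$$
Use $\|y\|_{A^{-1}}=\|D^{-1/2}L^{-1}y\|_2$ and $Gr=(1,0)$. Both norms of $r_0$ and $r_\infty$ are at most $\sqrt2$, whereas $\|r_2\|_2\ge\alpha/6$ and $\|r_2\|_{A^{-1}}\ge\beta/6$. Finally, $\kappa(A)\le\operatorname{tr}A\cdot\operatorname{tr}A^{-1}$, and
$$\operatorname{tr}A=6+\frac{\alpha^2}{\beta^2}+\frac52(1+\alpha^2)\le12\alpha^2,\qquad \operatorname{tr}A^{-1}=\frac{13}4+\frac{(1+\alpha^2)\beta^2}{\alpha^2}\le6\beta^2. \qquad ∎$$

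### 4.3. Arbitrary right-hand sides

*Proof of Theorem 1.2.* Take $N\ge q$ from Lemma A.1 with tolerance $\eta/2$. Choose $N+q$ distinct eigenvalues of $A$ and a unit eigenvector for each. We will place $\mathcal S$ and $b$ in the span of these eigenvectors, so we may assume that
$$A=\operatorname{diag}(D,\Lambda),\qquad D=\operatorname{diag}(\nu_1,\dots,\nu_q),\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N).$$
Lemma A.1 supplies $\varphi$ and a matrix $C=[c_1,\dots,c_N]$ such that
$$R(\omega)=\Gamma(1)-C(\Lambda+\omega I)^{-1}\mathbf 1$$
satisfies $\|R\circ\varphi^{-1}-\Gamma\|_{C^1}<\eta/2$. Here $\mathbf 1$ is the vector of ones. The inequality is strict, so after a small perturbation we may assume that $\operatorname{rank}C=q$.

Define $X_{ij}=\nu_iC_{ij}/(\nu_i-\lambda_j)$, so that $DX-X\Lambda=DC$. For $\varepsilon>0$ set
$$Q_\varepsilon=\exp\Bigl(\varepsilon\begin{bmatrix}0&X\\-X^*&0\end{bmatrix}\Bigr),\qquad\mathcal S_\varepsilon=A^{-1}Q_\varepsilon(\mathbb F^q\times\{0\}),\qquad b=Q_\varepsilon\begin{bmatrix}0\\ \varepsilon^{-1}\mathbf 1\end{bmatrix}.$$
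The matrix $Q_\varepsilon$ is unitary, and the blocks (2.1) are those of $Q_\varepsilon^*AQ_\varepsilon$. They satisfy
$$K_\varepsilon=\varepsilon DC+O(\varepsilon^2),\qquad M_\varepsilon=\Lambda+O(\varepsilon^2).$$
So $\mathcal S_\varepsilon$ has index $q$ for small $\varepsilon$. Since $x_{b,\infty}=0$, formula (2.2) gives, as $\varepsilon\to0$,
$$x_{b,\omega}=-A^{-1}Q_\varepsilon\begin{bmatrix}\varepsilon^{-1}K_\varepsilon(M_\varepsilon+\omega I)^{-1}\mathbf 1\\0\end{bmatrix}\longrightarrow\begin{bmatrix}R(\omega)-\Gamma(1)\\0\end{bmatrix}.$$
The convergence holds in $C^1[0,\infty]$, because $(M+\omega I)^{-1}$ is jointly smooth in $M\succ0$ and $\omega\in[0,\infty]$.

Finally, $\mathcal S_\varepsilon\to\mathbb F^q\times\{0\}$. Hence there are affine isometries $\iota_\varepsilon:\mathbb F^q\to\mathcal S_\varepsilon$ that tend to $a\mapsto(a-\Gamma(1),0)$. Any sufficiently small $\varepsilon$ now works. ∎

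**Corollary 4.3.** *Fix a tame knot type. For every real positive definite $A$ with sufficiently many distinct eigenvalues, there are a subspace of index $3$ and a vector $b$ whose path over $[0,\infty]$, closed by its chord, is a knot of that type. The required number of eigenvalues depends only on the knot type.*

*Proof.* Represent the knot by a smooth embedding $f:\mathbb R/2\mathbb Z\to\mathbb R^3$ that is affine on $[1,2]$. Apply Theorem 1.2 to $f|_{[0,1]}$ and identify $\mathcal S$ with $\mathbb R^3$ through $\iota$. Let $g$ be the path followed by its chord.

The difference $g-f$ has Lipschitz constant $O(\eta)$, and $f$ is bi-Lipschitz. For small $\eta$, the map $(g-f)\circ f^{-1}$ therefore extends, one coordinate at a time, to a strict contraction $F:\mathbb R^3\to\mathbb R^3$. The maps $\mathrm{id}+tF$, $0\le t\le1$, form an ambient isotopy from $f$ to $g$. ∎

## 5. Applications

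We return to arbitrary invertible Hermitian $A$ and use the expansion (2.3).

### 5.1. Injectivity of the map $\omega\mapsto x_{b,\omega}$

Let $d$ be the real dimension of $\mathcal Y$. Thus $d=q$ over $\mathbb R$ and $d=2q$ over $\mathbb C$.

**Theorem 5.1.** *The path is injective on $(\omega_{\min},\infty)$ for almost every $b$ if and only if at least one of the following holds:*

*(a) $d\ge3$;*

*(b) $\sum_{i\ne j}\mathcal Y_i\ne\mathcal Y$ for some $j$;*

*(c) $d=N=2$.*

*If none holds, then on every open interval of parameters, injectivity fails for a nonempty open set of vectors $b$.*

*Proof.* Regard all spaces as real. The map $b\mapsto c\in\mathcal C:=\prod_j\mathcal Y_j$ is linear and onto, so it suffices to consider null sets and open sets in $\mathcal C$. For $\omega\ne\mu$, the equation $x_{b,\omega}=x_{b,\mu}$ reads
$$\Phi(c,\omega,\mu):=\sum_j\frac{c_j}{(\theta_j+\omega)(\theta_j+\mu)}=0 .$$

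*Sufficiency.* For fixed $\omega$ and $\mu$, the map $\Phi$ is linear and onto $\mathcal Y$. Its zero set is therefore a manifold of dimension $\dim\mathcal C+2-d$. Under (a), the projection of this manifold to $\mathcal C$ is null.

Under (b), $\Phi=0$ forces $c_j\in\mathcal Y_j\cap\sum_{i\ne j}\mathcal Y_i$, which is a proper subspace of $\mathcal Y_j$. If (c) holds and (b) fails, then $\mathcal Y_1=\mathcal Y_2=\mathcal Y$. Almost every pair $c_1,c_2$ is then linearly independent, and for such pairs $\Phi\ne0$.

*Necessity.* Suppose that (a), (b) and (c) all fail. We will find $a_j\in\mathcal Y_j$ with $\sum_ja_j=0$, and $\omega\ne\mu$ in the given interval, such that $v(\omega)$ and $v(\mu)$ span $\mathcal Y$, where
$$v(t)=\sum_j\frac{a_j}{\theta_j+t}.$$
This suffices. At $c_j=(\theta_j+\omega)(\theta_j+\mu)a_j$ we have $\Phi=0$, $\partial_\omega\Phi=-v(\omega)$ and $\partial_\mu\Phi=-v(\mu)$. By the implicit function theorem, the equation $\Phi=0$ then has a nearby solution for every nearby $c$.

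Below we relabel the indices freely, and any $a_j$ not mentioned is zero. If $d=1$, then $N\ge2$, and we take $a_1=-a_2\ne0$. If $d=2$, then $N\ge3$, and any $N-1$ of the spaces $\mathcal Y_j$ span $\mathcal Y$. There are two cases.

*Case 1: some $\mathcal Y_j$ is the whole plane, or three distinct lines occur.* We can choose $a_1+a_2+a_3=0$ with $a_1,a_2$ independent. This is clear for three distinct lines. If instead $\mathcal Y_3=\mathcal Y$, it holds because the other spaces are nonzero, number at least two, and span $\mathcal Y$. Then
$$v(t)=\frac1{\theta_3+t}\Bigl(\frac{\theta_3-\theta_1}{\theta_1+t}\,a_1+\frac{\theta_3-\theta_2}{\theta_2+t}\,a_2\Bigr).$$

*Case 2: all $\mathcal Y_j$ are lines, and exactly two distinct lines occur.* Each line occurs at least twice, since (b) fails. Choose $a_1=-a_2\ne0$ on one line and $a_3=-a_4\ne0$ on the other. Then
$$v(t)=\frac{\theta_2-\theta_1}{(\theta_1+t)(\theta_2+t)}\,a_1+\frac{\theta_4-\theta_3}{(\theta_3+t)(\theta_4+t)}\,a_3 .$$

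In both cases the ratio of the two coefficients is a nonconstant rational function of $t$. Any $\omega,\mu$ at which it takes different values have the required property. ∎

**Corollary 5.2.** *Let $\mathcal S=\mathcal K_p(A,v)$, and let $g>p$ be the dimension of the cyclic subspace generated by $v$. The path is injective for almost every $b$ if and only if $g=p+1$ over $\mathbb R$, or $g\le p+2$ over $\mathbb C$.*

*Proof.* Here $q=1$, so every $\mathcal Y_j$ equals $\mathcal Y$. The smallest invariant subspace containing $\mathcal U$ is $\mathcal U\oplus\bigoplus_j\operatorname{Im}(\Pi_jK^*)$, which has dimension $p+N$. Since $A$ is invertible, it is the cyclic subspace of $v$. So $N=g-p$, and Theorem 5.1 applies. ∎

The first injectivity assertion in [2, Section 6.2] is therefore false in general, although it is true whenever $q\ge3$. Its randomized version also fails for Krylov subspaces, because $g=n$ for almost every $A$ and $v$. A small counterexample is
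$$A=\begin{bmatrix}4&1&1\\1&1&0\\1&0&2\end{bmatrix},\qquad v=\begin{bmatrix}2\\-2\\-1\end{bmatrix},\qquad b=\begin{bmatrix}0\\-1\\3\end{bmatrix},\qquad\mathcal S=\operatorname{span}(v).$$
Here $x_{b,\omega}=\frac15\bigl(\frac1{1+\omega}-\frac3{2+\omega}\bigr)v$, so $x_{b,0}=x_{b,1}\ne x_{b,1/2}$. The reversal persists under small real perturbations of $b$.

**Remark 5.3.** Failure can be very likely. Let $\mathbb F=\mathbb R$ and $q=1$, and let $b$ be standard Gaussian. The signs of the $c_j$ are independent and uniform, and the path is injective when they all agree. So injectivity has probability at least $2^{1-N}$.

This bound is optimal. Apply Lemma 2.3 with $M=\operatorname{diag}(\rho,\dots,\rho^N)$ and $K_0=[\rho\ \cdots\ \rho^N]$. Then $x_{b,\omega}-x_{b,0}$ is a fixed vector times $\sum_jr_j\,\omega/(\rho^j+\omega)$, where the $r_j$ are the entries of $r$. At $\omega=\rho^{i+1/2}$, $0\le i\le N$, this sum tends to $r_1+\dots+r_i$ as $\rho\to\infty$. So whenever the signs are mixed, the path is not injective for large $\rho$. By dominated convergence, the probability of injectivity tends to $2^{1-N}$.

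### 5.2. The dimension of $\mathcal X_b$

Following [2], call $(t,p,q,n)$ *admissible* if $\max_b\dim\mathcal X_b=t$ for some pair $(A,\mathcal S)$ with parameters $p,q,n$.

We use Rado's theorem [9] in the form given by Perfect [8]. For finite-dimensional subspaces $\mathcal Y_1,\dots,\mathcal Y_N$, it states that the largest dimension spanned by vectors $c_j\in\mathcal Y_j$, one for each $j$, is
$$t^*=\min_{J\subseteq\{1,\dots,N\}}\Bigl(|J|+\dim\sum_{j\notin J}\mathcal Y_j\Bigr).$$

**Theorem 5.4.** *Let $q\ge1$.*

*(i) $\dim\mathcal X_b\le t^*$ for all $b$, with equality for almost every $b$.*

*(ii) The tuple $(t,p,q,n)$ is admissible if and only if $1\le t\le q\le\min(p,n-p)$.*

*(iii) Arbitrarily close to $A$ there is an invertible Hermitian $\tilde A$ with $\mathcal S+\tilde A\mathcal S=\mathcal S+A\mathcal S$ and $t^*=q$.*

Part (ii) is the conjecture on admissible tuples in [2, Section 6.1]. Part (iii) answers the two perturbation questions posed there.

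*Proof.* (i) The functions $1$ and $(\theta_j+\omega)^{-1}$ are linearly independent. By (2.3), $\mathcal X_b$ is therefore a translate of $\operatorname{span}(c_1,\dots,c_N)$. Rado's theorem gives the maximal dimension, which is attained wherever a certain nonzero polynomial in $b$ does not vanish.

(ii) The conditions are necessary because $\mathcal Y\ne\{0\}$ has dimension $q$ and $K$ is a $p\times(n-p)$ matrix of rank $q$. Conversely, apply Lemma 2.3 with $K_0=[I_q\ \ 0]$ and a positive diagonal $M$ of order $n-p$ whose first $q$ entries take exactly $t$ distinct values. Then $N=t$ and the sum of the $\mathcal Y_j$ is direct, so $t^*=t$.

(iii) Add a small multiple of $I$ to $A$ so that its compression to $\mathcal S$ is invertible. This preserves $\mathcal S+A\mathcal S$ and gives $\mathbb F^n=\mathcal S\oplus\mathcal U^\perp$, a direct sum that need not be orthogonal.

Every Hermitian form on $\mathcal U^\perp$ therefore extends to a Hermitian matrix $E$ with $E\mathcal S=\{0\}$. Adding $E$ to $A$ leaves $A\mathcal S$ unchanged, and an arbitrarily small such $E$ makes the spectrum of $M$ simple. The spaces $\mathcal Y_j$ are then lines that span $\mathcal Y$, so $t^*=q$. ∎

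## 6. Open problems

(i) Theorem 1.1(ii) uses matrices whose condition number is unbounded. Which profiles occur when $\kappa(A)\le\kappa$? In particular, what is the exact supremum of $\mathcal L$ when both $q$ and $\kappa$ are fixed?

(ii) How many distinct eigenvalues are needed in Corollary 4.3, in terms of the crossing number of the knot?

(iii) The questions in [2] about infinite-dimensional spaces and about the connected components of its matrix manifolds are not addressed here.

## Appendix A. Approximation with prescribed poles

We use Bernstein's probabilistic construction with unequal success probabilities, a variant studied by King [6]. The reparameterization $\varphi$ makes the estimate uniform in the poles.

**Lemma A.1.** *Let $\Gamma:[0,1]\to\mathbb F^q$ be $C^1$ and let $\eta>0$. For all sufficiently large $N$, and for all distinct $\lambda_1,\dots,\lambda_N>0$, there are $c_j\in\mathbb F^q$ such that*
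$$R(\omega)=\Gamma(1)-\sum_{j=1}^N\frac{c_j}{\lambda_j+\omega},\qquad\varphi(\omega)=\frac1N\sum_{j=1}^N\frac\omega{\lambda_j+\omega}$$
*satisfy $\|R\circ\varphi^{-1}-\Gamma\|_{C^1[0,1]}<\eta$. The map $\varphi:[0,\infty]\to[0,1]$ is an increasing diffeomorphism.*

*Proof.* Put $w_j=\omega/(\lambda_j+\omega)$. In the coordinate $\sigma=\omega/(1+\omega)$ we have $w_j=\sigma/(\lambda_j(1-\sigma)+\sigma)$, whose derivative $w_j'$ is positive on $[0,1]$. This proves the claim about $\varphi$.

Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with means $w_j$, let $\xi$ be their sum, and define
$$R(\omega)=\mathbb E\,\Gamma(\xi/N).$$
The probability that $\xi=i$ is a constant multiple of $\omega^i/\prod_j(\lambda_j+\omega)$, and $R(\infty)=\Gamma(1)$. So $R$ has the stated partial fraction form.

Let $\tau$ be uniform on $[0,1]$ and independent of the $\xi_j$, and set $\zeta_j=(\xi-\xi_j+\tau)/N\in[0,1]$. Treating the $w_j$ as independent variables, we find
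$$\frac{\partial}{\partial w_j}\,\mathbb E\,\Gamma(\xi/N)=\mathbb E\Bigl[\Gamma\Bigl(\frac{\xi-\xi_j+1}N\Bigr)-\Gamma\Bigl(\frac{\xi-\xi_j}N\Bigr)\Bigr]=\frac1N\,\mathbb E\,\Gamma'(\zeta_j).$$
Hence $dR/d\varphi$ is a convex combination of the vectors $\mathbb E\,\Gamma'(\zeta_j)$, with weights $w_j'/\sum_iw_i'$.

The variable $\xi/N$ has mean $\varphi$ and variance at most $1/(4N)$. Therefore
$$\mathbb E\,|\xi/N-\varphi|\le\frac1{2\sqrt N},\qquad\mathbb E\,|\zeta_j-\varphi|\le\frac1{2\sqrt N}+\frac1N .$$
These bounds involve neither $\omega$ nor the $\lambda_j$. The lemma follows from Markov's inequality and the uniform continuity of $\Gamma$ and $\Gamma'$. ∎
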